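# Which Interaction Graphs Rule Out Chaos in Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in games need not converge, and it can be chaotic. Czechowski and Piliouras showed that the interaction graph alone can exclude chaos: this happens for follow-the-regularized-leader (FoReL) dynamics when every player has two strategies and is affected by at most one other player. We determine all interaction graphs and all numbers of strategies that exclude chaos for arbitrary payoffs and regularizers. Every nontrivial strong component must be a binary cycle, a star with a binary hub, a book of triangles with a binary spine, or a binary triangle with one reciprocated edge. Moreover, among these components only books may influence another one. Every other structure carries a game whose learning dynamics has a horseshoe, with regularizers that differ from the entropy only near the uniform strategy. We also determine which structures force all recurrent behavior to be stationary, and which force it to be stationary or periodic.

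**Keywords:** Follow-the-Regularized-Leader; Replicator Dynamics; Graphical Games; Poincaré–Bendixson Theorem; Topological Entropy

## 1 Introduction

The long-run behavior of learning agents is hard to predict. Replicator dynamics displays chaos already in Rock–Paper–Scissors [17], and in large matrix games it approximates essentially arbitrary dynamical systems [1]. Most guarantees of regular behavior rest on a relation between payoffs, such as being zero-sum. Yet one often knows who affects whom without knowing the payoffs.

Czechowski and Piliouras [4] showed that this knowledge can suffice. In binary games whose interaction graph has indegree at most one, bounded FoReL trajectories have limit sets of Poincaré–Bendixson type. On the basis of chaotic examples, they suggested that this class may be regarded as maximal. Their work leads to three questions:

- Exactly which interaction structures exclude chaos for all payoffs?
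- Which patterns of interaction are responsible for chaos in the others?
- When does the structure force recurrent behavior to be periodic?

**Our approach and results.** We answer these questions for all finite games, with any number of players and strategies. Definition 1 lists the *tame* structures, and Theorem 2 states that a structure excludes chaos if and only if it is tame. Theorem 3 answers the third question.

The tame class is considerably larger than the class in [4]. It allows unbounded indegree, overlapping feedback loops, and players with many strategies. Triangles are exceptional. A binary cycle of length at least four admits chaos after any chord is added, or after any player receives a third strategy. A binary triangle tolerates either change.

Section 3 excludes chaos on tame structures, using Lyapunov functions for the components built from triangles. Section 4 constructs horseshoes on six families of obstructions, one of which occurs in every other structure. The main difficulty is that FoReL has no damping. Each player integrates its input, so a long path cannot be shortened by making its players relax quickly. We handle cycles of arbitrary length by sending short pulses around them. No proof uses numerical computation. Section 5 gives examples.

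**Related work.** The closest result is [4], which rests on the theory of monotone cyclic feedback systems [11]. We use that theory for cycles, and we follow [4] in adding downstream players one at a time. Other regularity results use low dimension or special payoffs [13, 14]. The reduction we use for stars is familiar from $2\times m$ games; see, e.g., [7]. Stable cycles on the boundary of the strategy space are studied in [3].

On the chaotic side, the example in [17] is numerical, the one in [16] uses self-interacting populations, and [18] concerns fictitious play. Chaos is also known in switching networks with decay [5] and in non-monotone cyclic feedback systems [6]. Our constructions borrow the ideas of the anti-integrable limit [2], grazing orbits [15], and the Lozi map [10].

## 2 Preliminaries

### 2.1 Normal form games

Player $i\in\{1,\dots,N\}$ has strategies $0,\dots,m_i-1$, where $m_i\ge2$, and is *binary* if $m_i=2$. A mixed strategy is the vector $x_i\in\mathbb R^{m_i-1}$ of probabilities of the nonzero strategies. Expected payoffs $u_i(x)$ are exactly the *multi-affine* functions, that is, those affine in each $x_j$ separately.

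### 2.2 Graphical games

A *structure* $(G,m)$ consists of a loopless simple directed graph $G$ on the players and the numbers $m_i$. A game has this structure if each $u_i$ depends only on the strategies of $i$ and its predecessors (cf. [9]). Paths and cycles are directed, and a *triangle* is a cycle of length three. A strong component is *nontrivial* if it has at least two vertices.

**Definition 1.** A structure is *tame* if it satisfies two conditions.

**(T1)** Each nontrivial strong component is one of the following:

- a *cycle* of binary players;
- a *star*: a binary hub joined in both directions to each of its leaves;
- a *book*: an edge $p\to q$ between binary players (the spine), together with one or more pages $s$, each with edges $q\to s\to p$;
- a *chorded triangle*: three binary players with edges $p\to q\to s\to p$ and $q\to p$.

Leaves and pages may have any number of strategies. A binary triangle counts as a book. The listed components other than books are called *oscillating*.

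**(T2)** No path leads from an oscillating component to another nontrivial strong component.

The *expanded graph* $\widehat G$ replaces player $i$ by $m_i-1$ *copies*. It has an edge from each copy of $i$ to each copy of $j$ whenever $i\to j$ in $G$. An *ear* of a subgraph is a path, possibly closed, that has its ends in the subgraph but no edge or inner vertex there.

**Lemma 1.** *If $(G,m)$ is not tame, then $\widehat G$ contains one of the following subgraphs:*

- **(O1)** *two disjoint cycles and a path from the first to the second, the first not being a triangle;*
- **(O2)** *a cycle of length at least four with an ear;*
- **(O3)** *two triangles sharing exactly one vertex;*
- **(O4)** *a triangle and a 2-cycle sharing exactly one vertex;*
- **(O5)** *a book with two pages, together with the reverse of its spine;*
- **(O6)** *a triangle together with the reverses of two of its edges.*

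*Proof.* The nontrivial strong components of $\widehat G$ are the expansions of those of $G$. Copies have identical neighborhoods, which among the graphs in (T1) happens only for leaves and pages. Hence $\widehat G$, viewed as a structure of binary players, is not tame either. If only (T2) fails, we get (O1). Otherwise let $S$ be a component violating (T1). Every proper strongly connected subgraph of $S$ has an ear.

If $S$ has a cycle of length at least four, we get (O2), so assume it has none. If $S$ has no triangle, it is a tree with all edges reciprocated. Not being a star, it contains a reciprocated path on four vertices, and hence (O1).

Otherwise take a book in $S$ with the largest possible number $r$ of pages, and consider an ear. An ear between distinct pages would create a cycle of length at least four, so both ends lie on one triangle of the book. A closed ear gives (O3) or (O4). Since long cycles are absent, an open ear either reverses an edge of that triangle or forms a new triangle on one of its edges.

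Suppose $r\ge2$. An ear on the spine gives (O5) or contradicts maximality. An ear on another edge gives (O3) or (O4), using a second page. If $r=1$, maximality forces all ears to be reversed edges. Since $S$ is not a chorded triangle, it contains (O6). ∎

### 2.3 Follow-the-regularized-leader equations

A *regularizer* $h_i$ is continuous on the simplex, is $C^2$ with positive definite Hessian in the interior, and satisfies $|\nabla h_i|\to\infty$ at the boundary. Its *choice map* $Q_i=(\nabla h_i)^{-1}$ is a $C^1$ diffeomorphism from $\mathbb R^{m_i-1}$ onto the open simplex. For a binary player, $Q_i'>0$. In terms of scores relative to strategy $0$, FoReL reads [12]

$$\dot z_{ia}=u_i(a;x_{-i})-u_i(0;x_{-i}),\qquad x_j=Q_j(z_j).\tag{1}$$

The entropic regularizer gives the replicator dynamics, which extends to the closed strategy space.

**Lemma 2.** *For each compact set $D$ of scores there is a radius $R$ with the following property. Consider a system*

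$$\dot z_i=F_i\big((\nabla\Lambda_j(z_j))_{j\to i}\big),\tag{2}$$

*where each $F_i$ is multi-affine and each $\Lambda_j$ is smooth with positive definite Hessian on the ball of radius $R$. After a dilation $z\mapsto\lambda z$, its restriction to $D$ is given by (1) for a game with structure $(G,m)$. The regularizers can be taken smooth, and entropic outside any prescribed neighborhood of the uniform strategy.*

*Proof.* Fix a player. Let $L(z)=\log(1+\sum_a e^{z_a})$, and let $L_0$ be its tangent plane at $0$. As $\lambda\to0$, the function $\lambda^{-2}(L-L_0)(\lambda z)$ tends to a positive definite quadratic form. Choose $c$ and a ball $B$ so that this form is below $c-1$ on the projection of $D$ and above $c+1$ on $\partial B$. For small $\lambda,\delta>0$, the function

$$A(z)=L_0(z)+\lambda^2\big(c+\delta\Lambda(z/\lambda)\big)$$

exceeds $L$ on the projection of $\lambda D$ and is below $L$ near $\lambda\partial B$.

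On $\lambda B$, replace $L$ by $\frac12(L+A+\vartheta(L-A))$, where $\vartheta$ is smooth, convex, and equal to $|t|$ outside a sufficiently small interval. The resulting function is smooth, has positive definite Hessian, and equals $L$ outside $\lambda B$. Its convex conjugate is a regularizer that is entropic outside $\nabla L(\lambda B)$.

On $\lambda D$ the choice map is $\nabla L(0)+\lambda\delta\nabla\Lambda(z/\lambda)$. Hence $\lambda F_{ia}$ is a multi-affine function of the predecessors' mixed strategies. Take it as the payoff of strategy $a$, and give strategy $0$ payoff zero. ∎

### 2.4 Recurrence, periodic orbits and chaos

A solution is *recurrent* if $z(t_k)\to z(0)$ for some $t_k\to\infty$. A flow is *chaotic* if it has a compact invariant set of positive topological entropy.

We use the following result on cyclic systems, with indices taken modulo $n$.

**Theorem 1** (Mallet-Paret and Smith [11, §1]). *Consider $\dot v_i=c_i(t)v_{i-1}$ in $\mathbb R^n$, $n\ge3$, with continuous, nowhere vanishing coefficients. There are an open set $\mathcal N$, whose points have no two consecutive zero coordinates, and a locally constant function $\nu:\mathcal N\to\mathbb Z$ with the following property. Every nonzero solution lies in $\mathcal N$ except at isolated times, and $\nu$ drops strictly across each such time.*

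**Definition 2.** Let $U_0,U_1\subset\mathbb R^d$ be disjoint compact sets. A continuous map $P:U_0\cup U_1\to\mathbb R^d$ is a *horseshoe* if every continuous map sufficiently close to it has, for every periodic itinerary $(\iota_k)\in\{0,1\}^{\mathbb Z}$, an orbit $x_k\in U_{\iota_k}$ with the same period.

Maps uniformly close to a horseshoe are horseshoes, so approximations can be made in succession. A flow with a horseshoe as a return map is chaotic. Indeed, the orbits staying in $U_0\cup U_1$ form a compact set that factors onto the full 2-shift, and the return times are bounded.

**Lemma 3.** *Suppose there is $\delta>0$ such that, for every periodic itinerary and all errors $|e_k|\le\delta$ with the same period, the equations $x_{k+1}=P(x_k)+e_k$ have a solution $x_k\in U_{\iota_k}$ with that period, depending continuously on $e$. Then $P$ is a horseshoe.*

*Proof.* If $|\widetilde P-P|\le\delta$, apply Brouwer's theorem to the map $e\mapsto\big((\widetilde P-P)(x_k(e))\big)_k$. ∎

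We always verify this hypothesis in the same way. The orbit equations, written in suitable unknowns, will be a $C^1$-small perturbation of an explicit *limit system*. We call the limit system *nondegenerate* if, for each itinerary, it has a bounded solution at which its derivative has a bounded inverse. All bounds are in the supremum norm and are uniform in the itinerary and its period.

The contraction principle then solves the perturbed equations, continuously in sufficiently small errors. We take $U_j$ to be the closure of the resulting points with symbol $j$. In each construction the symbol can be read, with a uniform margin, from the next orbit segment. Thus $U_0$ and $U_1$ are disjoint.

## 3 The classification theorem for games

**Theorem 2.** *Let $(G,m)$ be a structure.*

*(a) If it is tame, then (1) is not chaotic for any game with this structure and any regularizers. Moreover, the replicator flow has zero topological entropy on the whole closed strategy space.*

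*(b) If it is not tame, then (1) is chaotic for some game with this structure and some smooth regularizers. These can be taken entropic outside an arbitrarily small neighborhood of the uniform strategy.*

**Theorem 3.** *All recurrent solutions of (1) are stationary or periodic, for all games with structure $(G,m)$ and all regularizers, if and only if the structure is tame and has at most one oscillating component. They are all stationary if and only if it is tame and has no oscillating component.*

We prove Theorem 2(a) here and the rest in Section 4. First we treat a single component.

**Lemma 4.** *Take a strong component of a tame structure and freeze all players outside it. Every recurrent solution of its dynamics is stationary or periodic. It is stationary unless the component is oscillating.*

*Proof.* We use two standard facts. A continuous function of the state that is monotone along a recurrent solution is constant along it. A recurrent solution of a planar system is stationary or periodic. We denote the score of a binary player by the player's name.

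A single player has constant velocity, so it is stationary.

*Stars and books.* The leaves, or pages, have one binary predecessor $q$. Their joint score vector therefore satisfies $\dot Z=aQ_q(q)+b$ for constant vectors $a,b$. If $a=0$, then $Z$ is constant, and so are the remaining scores, one after another. Otherwise, every linear form annihilating $a$ has constant derivative along $Z$, so it also annihilates $b$. Thus $Z=Z(0)+sa$, where $\dot s=g(q)$ and $g'>0$.

For a star, $\dot q=f(s)$ for some function $f$, and the system is planar. For a book,

$$\dot p=f(s),\qquad\dot q=k(p),\qquad\dot s=g(q),$$

where $k$ is constant or strictly monotone. If $k$ does not change sign, then $q$, $s$ and $p$ are successively constant. Otherwise translate $p$ so that $k(0)=0$. Then

$$\frac d{dt}\Big(p\,g(q)-\int_0^sf\Big)=g'(q)\,p\,k(p).$$

The right side has one sign and vanishes only at $p=0$. Hence $p\equiv0$, and $q,s$ are constant.

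*Chorded triangle.* Here $\dot q=k(p)$ and $\dot s=g(q)$, and each of $k,g$ is constant or has nowhere vanishing derivative. If either is constant, one score is constant and the remaining system is planar. Otherwise

$$\dot p=A(s)+B(s)g(q),$$

where $A$ is constant or strictly monotone. Let $\Phi'=B$ and $c=p-\Phi(s)$, so that $\dot c=A(s)$. If $A$ does not change sign, then $c$ is constant and $(q,s)$ solves a planar system. Otherwise let $A(s_0)=0$. Then

$$\frac d{dt}\Big(\int_0^qg-\int_{s_0}^sk(c+\Phi(\xi))\,d\xi\Big)=-A(s)\int_{s_0}^sk'(c+\Phi(\xi))\,d\xi .$$

The right side has one sign and vanishes only at $s=s_0$. Hence $s,c,p,q$ are constant.

*Cycles.* Lengths two and three are covered above. For greater length, $\dot z_{i+1}=g_i(z_i)$. If some $g_i$ is constant, all scores are successively constant. So assume no $g_i'$ vanishes, and suppose that $z$ is recurrent but neither stationary nor periodic.

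For $\tau>0$, the difference $v(t)=z(t+\tau)-z(t)$ is a nonzero solution of a system as in Theorem 1. It returns arbitrarily close to each of its earlier values, so $\nu$ cannot drop. Hence $v(t)\in\mathcal N$ for all $t$. It follows that each planar curve $\gamma=(z_i,z_{i+1})$ is injective.

Choose $i$ with $g_i(z_i(0))\neq0$. The curve $\gamma$ crosses a short horizontal segment through $\gamma(0)$ transversally and always in the same direction. By the Jordan curve theorem, successive crossings move strictly monotonically along this segment. By recurrence they accumulate at $\gamma(0)$, a contradiction. ∎

*Proof of Theorem 2(a).* Let the *core* consist of all players from which a cycle can be reached. It evolves autonomously. By (T2), no oscillating component influences another component of the core. Apply Lemma 4 in topological order. On a recurrent solution, each oscillating component is stationary or periodic, and the rest of the core is stationary.

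Let $\mu$ be an ergodic invariant probability measure on the score space. Almost every point is recurrent and has a dense orbit in $\operatorname{supp}\mu$. Hence the core projection of $\operatorname{supp}\mu$ lies in a product of points and closed orbits. On this product the flow is Lipschitz uniformly in time.

The players outside the core can be ordered so that each integrates a function of earlier scores. Suppose the vector field is Lipschitz on $\operatorname{supp}\mu$. Induction then gives

$$|z(t)-z'(t)|\le C(1+t)^N|z(0)-z'(0)|\qquad\text{on }\operatorname{supp}\mu .$$

Thus, for each fixed radius, a compact subset of $\operatorname{supp}\mu$ is covered by polynomially many Bowen balls of length $t$.

Katok's formula [8, Theorem 1.1] states that the entropy of an ergodic measure, for a homeomorphism of a compact metric space, is the exponential growth rate of the number of Bowen balls needed to cover measure $1/2$, in the limit of small radius. Applied to the ergodic components of the time-one map, it shows that $\mu$ has zero entropy whenever its support is compact. The variational principle gives the first assertion.

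For the replicator flow, each ergodic measure is carried by the relative interior of a face. The dynamics there is (1) for a game with fewer strategies, and possibly fewer players, whose structure is again tame. The entropic choice maps are globally Lipschitz. So the same covering bound holds in the metric of the closed strategy space, and the entropy is again zero. ∎

## 4 From Obstructions to Chaos: Horseshoe Constructions

A *network* on a directed graph is a system of scalar equations

$$\dot z_v=F_v\big((g_u(z_u))_{u\to v}\big),$$

where each $F_v$ is multi-affine and each *output* $g_u$ is smooth with $g_u'>0$. It is *additive* if every $F_v$ is affine. We construct a chaotic network on each obstruction, and then pass to games by Lemma 2.

Since horseshoes persist, nondecreasing outputs suffice. We may also use step functions. Call an orbit segment *regular* if, whenever a coordinate is at a jump of its output, its velocity is nonzero and none of its predecessors is at a jump. Smooth the steps. Near a regular segment, each transition layer is crossed at a speed bounded below, hence in vanishing time. Outside the layers the vector fields converge uniformly. Therefore return maps along regular segments are continuous, and on compact sets they are uniform limits of return maps of networks.

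### 4.1 Long cycles with an ear

In (O2) there are two cycles, of lengths $\ell\le n$ with $n\ge4$. Label the longer one $1,\dots,n$ so that the common path is $1,\dots,c$. Label the remaining vertices of the shorter one $(c+1)',\dots,\ell'$.

Give $i'$ the same equation as $i$, and restrict to the invariant subspace $z_{i'}=z_i$. If $\ell<n$, we obtain an $n$-cycle in which vertex $1$ also receives the output of vertex $\ell$. If $\ell=n$, we may give $n$ and $n'$ different outputs, so vertex $1$ can receive any difference of increasing functions of $z_n$.

**Lemma 5.** *Obstruction (O2) carries a chaotic network if $(\ell,n)\ne(2,4)$. The network is additive if $\ell\ge3$.*

*Proof.* A *pulse train* is an increasing sequence of disjoint intervals $I_k=(a_k,b_k)$. For $0<\theta<1$, put

$$\begin{aligned}
(T^+_\theta I)_k&=\big(a_k-\theta(a_k-b_{k-1}),\ a_k+\theta(b_k-a_k)\big),\\
(T^-_\theta I)_k&=\big(b_k-\theta(b_k-a_k),\ b_k+\theta(a_{k+1}-b_k)\big).
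\end{aligned}\tag{3}$$

The train $T_\theta^\pm I$ fills the fraction $\theta$ of every pulse and every gap of $I$.

Write $\sigma_i=\mathbf 1\{z_i>0\}$, and let $I^i$ be the train on which $z_i>0$. A *link* of sign $\pm$ from vertex $i$ is the equation

$$\dot z_{i+1}=\pm(\sigma_i/\theta_i-1).$$

If $I^i=T^\pm_{\theta_i}I^{i+1}$, the link has a solution that is positive exactly on $I^{i+1}$ and is tent-shaped on each pulse and gap. Its zero crossings are regular.

We prescribe $I^n$, compute the earlier trains by (3), and impose the remaining equations. The unknowns include the spacings $d_k=t_k-t_{k-1}$ and the widths $\varepsilon\omega_k$ of the pulses of $I^n$. Once the order of events is fixed, all equations are affine. In these equations, $O(\varepsilon^j)$ denotes an affine function of boundedly many neighboring unknowns, with coefficients $O(\varepsilon^j)$.

The section is a level of $z_1$, crossed downward far from all pulses. An error in Lemma 3 is a jump of the other coordinates at that time. A jump in $z_{i+1}$ at the end of a link moves one endpoint of $I^i$ by a multiple of the jump. Errors therefore enter the equations only as additive terms, which we omit.

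**Case A: $3\le\ell<n$.** Let $g$ take the values $-4,-2,1,3$ on the four intervals cut out by $-3,0,1$. Set

$$\dot z_1=(\sigma_\ell+\sigma_n)/\varepsilon-2,\qquad\dot z_2=-g(z_1).$$

Use links of sign $+$ for $2\le i<\ell$ and of sign $-$ for $\ell\le i<n$. Take $\theta_\ell=\varepsilon$, $\theta_2=\varepsilon^2$, and all other $\theta_i=\varepsilon^3$. The section is $z_1=1/2$.

Prescribe $I^n_k=(t_k-\varepsilon\omega_k,t_k)$. By (3), $I^\ell_k$ has length $\varepsilon d_{k+1}+O(\varepsilon^2)$. It starts at $s_k=t_k-\varepsilon^2\omega_k$ if $\ell=n-1$, and at $s_k=t_k+O(\varepsilon^3)$ otherwise. Also $I^2_k=(s_k-\varepsilon^2d_k,s_k)$, up to $O(\varepsilon^3)$.

Let $r_k$ be the point one third of the way along $I_k^2$. It lies inside $I^n_k$ and before $I^\ell_k$. We require $z_1(r_k)=0$. Then, on $I^2_k$, the score $z_1$ is $O(\varepsilon)$ and changes sign only at $r_k$. So $z_2$ rises at speed $2$ and falls at speed $1$, and takes equal values at the two ends of $I^2_k$.

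Two conditions remain. First, $\dot z_1$ must integrate to zero over $(r_{k-1},r_k)$. This gives

$$\omega_k-d_k=O(\varepsilon).$$

On that interval $z_1$ rises to $d_k+O(\varepsilon)$ in time $O(\varepsilon)$, descends at speed $2$ to $-d_k+O(\varepsilon)$, and returns to zero in time $O(\varepsilon)$.

Second, $g(z_1)$ must integrate to zero over each gap of $I^2$. This gives $\int_{-d_k}^{d_k}g=O(\varepsilon)$, where

$$\int_{-d}^dg=\begin{cases}d-2,&1<d<3,\\4-d,&d>3.\end{cases}$$

The limit system is nondegenerate, with $\omega_k=d_k\in\{2,4\}$ chosen freely for each $k$. In each gap $z_2$ first falls and then rises, so it is negative there, as required. The score $z_1$ meets $-3,0,1$ only away from the endpoints of $I^2,I^\ell,I^n$. Thus the segments are regular, and Lemma 3 applies.

**Common setup for Cases B and C.** Put $j=2$ in Case B and $j=3$ in Case C. In both cases $n\ge j+2$. Use links from all $i<n$, with sign $-$ for $i=j-1,j$ and sign $+$ otherwise. Take $\theta_j=\varepsilon$ and all other $\theta_i=\varepsilon^2$. The section is $z_1=-1/2$.

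Prescribe $I^n_k=(t_k,t_k+\varepsilon\omega_k)$. By (3), $I^j_k=(t_k,t_k+\varepsilon d_{k+1})$ up to $O(\varepsilon^2)$. Hence $I^1_k$ has length of order $\varepsilon^2$ and starts at

$$r_k=t_k+\varepsilon d_{k+1}+O(\varepsilon^2).$$

In both cases $\dot z_1=-1$ outside $I^n$, while $\dot z_1$ is positive and of order $1/\varepsilon$ near the end of $I^n_k$. So the condition $\int_{I^1_k}\dot z_1=0$ places the end of $I^n_k$ inside $I_k^1$, at distance $O(\varepsilon^3)$ from $r_k$. Therefore

$$\omega_k-d_{k+1}=O(\varepsilon).\tag{4}$$

It remains to make $\dot z_1$ integrate to zero between the right endpoints of $I^1_{k-1}$ and $I^1_k$, and to check signs.

**Case B: $\ell=n$.** Multiply the last link by a constant so that the tent of $z_n$ over $I^n_k$ has height $\omega_k$. Let $f$ take the values $0,\frac12,5,-5$ on the four intervals cut out by $0,2,3$. Set

$$\dot z_1=f(z_n)/\varepsilon-1,\qquad\Psi(\omega)=\int_0^\omega f .$$

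The remaining condition is $\Psi(\omega_k)-d_k=O(\varepsilon)$. Together with (4), it gives the limit system

$$d_{k+1}=2+\frac{d_k-1}5\qquad\text{or}\qquad d_{k+1}=4-\frac{d_k-1}5 ,$$

according as $\omega_k\in(2,3)$ or $\omega_k>3$. These maps contract $[2,4]$ onto $[2.2,2.6]$ and $[3.4,3.8]$. Hence the system is nondegenerate for every itinerary.

On the rising side of the tent, $z_1$ changes by $O(\varepsilon^2)$. On the falling side,

$$z_1=z_1(t_k+\varepsilon\omega_k)-(1-\varepsilon^2)\big(\Psi(z_n)-\varepsilon z_n\big).$$

The first term is $O(\varepsilon^2)$, and $\Psi(z)\ge z/4$ on $[0,3.9]$. So $z_1$ stays negative until its regular crossing at $r_k$, and Lemma 3 applies.

**Case C: $\ell=2$, $n\ge5$.** Let $\rho(z)=\frac12$ for $z>-2$ and $\rho(z)=3$ for $z<-2$. Set

$$\dot z_1=\sigma_n\,\rho(z_2)/\varepsilon-1 .$$

After $I^2_{k-1}$, the score $z_2$ falls from zero at unit speed until time $r_k$. We distinguish two kinds of index.

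- Index $k$ is *pinned* if $z_2$ reaches $-2$ at a time $t_k+\varepsilon s_k$ inside $I^n_k$. Then $s_k$ is an additional unknown, and the equations are
$$d_k-2=O(\varepsilon),\qquad \tfrac12s_k+3(\omega_k-s_k)-d_k=O(\varepsilon).$$
- Index $k$ is *released* if $z_2$ stays above $-2$. The equation is $\frac12\omega_k-d_k=O(\varepsilon)$.

Pin all even indices, let the itinerary decide the odd ones, and use the second return map. With (4), the limit system is triangular and nondegenerate. A released index has $(d_k,\omega_k)=(1,2)$. A pinned index has $d_k=2$ and $(\omega_k,s_k)=(2,\frac85)$ or $(1,\frac25)$. In particular $0<s_k<\omega_k$.

At a pinned index, $z_2$ recrosses $-2$ just after $r_k$, when $z_1=3\varepsilon^2(\omega_k-s_k)+O(\varepsilon^3)$. This is strictly below the height $2\varepsilon^2+O(\varepsilon^3)$ that $z_1$ reaches at the end of $I^n_k$. So the order of events is fixed and the segments are regular. Since $z_1$ increases on $I^n$ and decreases elsewhere, it has the prescribed sign. Lemma 3 gives a horseshoe.

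Finally, vertex $2$ must use a single output for both successors. Take

$$g_2=\sigma_2-\eta\,\mathbf 1\{z_2<-2\},\qquad\dot z_1=\frac{\sigma_n}{\varepsilon}\Big(\frac12-\frac{5g_2}{2\eta}\Big)-1 .$$

The pulse $I^2_k$ starts at distance of order $\varepsilon^2$ after $r_k$, so $\sigma_2\sigma_n=0$ near our segments. There the equation for $z_1$ is unchanged, and the equation for $z_3$ changes by $O(\eta)$ for fixed $\varepsilon$. The horseshoe persists for small $\eta$. ∎

Call a smooth periodic function a *simple oscillation* if its derivative has exactly two zeros per period, both simple. If $z$ is a simple oscillation and $g'>0$, then so is a primitive of $g(z)$ minus its mean.

**Lemma 6.** *Every cycle of length $n\neq3$ carries a network with a periodic solution whose coordinates are simple oscillations.*

*Proof.* For $n=2$, take the harmonic oscillator. For $n\ge4$, take the itinerary in Case B that always uses the first branch. Along it $z_n<3$, so we may redefine $f=5$ on $(3,\infty)$. Now $f$ is nondecreasing, and the ear is not needed. The periodic orbit persists under smoothing. Each $\dot z_{i+1}$ then vanishes at one level of $z_i$, close to zero, which is crossed transversally twice per period. ∎

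### 4.2 Grazing and the small obstructions

We next make an output steep near the extreme value of an oscillation. We call this a *wall*. Write $v_+=\max(v,0)$.

**Lemma 7.** *Let $\bar z$ be a periodic solution of a smooth, possibly time-periodic, system. Suppose $\bar z_u$ attains its maximum $M$ once per period, at time $T$, and $b=-\bar z_u''(T)/2>0$. Add to the vector field*

$$\eta V(z)+\sqrt\eta\,\varphi\big((z_u-M)/\eta\big)W(z),$$

*where $V,W$ are smooth, $W_u=0$, and $\varphi$ is smooth, nondecreasing and zero near $-\infty$.*

*As $\eta\to0$, the deviation $\zeta=(z-\bar z)/\eta$ converges to a solution of the variational equation with forcing $V(\bar z)$ and with jumps*

$$\psi(\zeta_u)\,W(\bar z(T)),\qquad\psi(v)=\int_{\mathbb R}\varphi(v-b\tau^2)\,d\tau,$$

*at the peak times. Convergence is uniform for bounded initial deviations and on compact sets of other times. Every finite sum $\sum c_j(v-v_j)_+$ with $c_j>0$ is a locally uniform limit of such functions $\psi$.*

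*Proof.* While $\zeta$ is bounded, the wall acts only for $|t-T|=O(\sqrt\eta)$. During that time $\dot\zeta_u=O(1)$, because $W_u=0$. So $\zeta_u$ changes by $O(\sqrt\eta)$, and the substitution $t=T+\sqrt\eta\,\tau$ gives the stated jump. Its size is bounded in terms of the incoming value of $\zeta_u$, which justifies the assumed boundedness. At other times, ordinary linearization applies.

For $\varphi(v)=\sqrt{v_+}$ we get $\psi(v)=\pi v_+/(2\sqrt b)$. Translate, add and mollify. ∎

The same statement holds at minima, and walls acting at different times can be combined. Since horseshoes persist, we may compute with piecewise linear $\psi$.

**Lemma 8.** *Obstruction (O1) carries a chaotic additive network.*

*Proof.* Put the solution from Lemma 6 on the first cycle, with period scaled to $1$. Take a shortest path to the second cycle, and label that cycle $1,\dots,n$, starting at the end of the path. Let each vertex of the path after the first integrate its predecessor's output minus the mean. Then $\bar z_1$ is a simple oscillation. We regard its input as a given periodic forcing.

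For $i<n$, let $\dot z_{i+1}$ be $e^{L_iz_i}$ minus the mean of $e^{L_i\bar z_i}$. Choose $L_1,L_2,\dots$ successively large. Then $\dot z_{i+1}$ vanishes only near the peak of $\bar z_i$, so the peak times satisfy $T_1<\dots<T_n<T_1+1$. The edge $n\to1$ is not yet used.

Add a wall at each peak, acting positively along $i\to i+1$ and negatively along $n\to1$. Add also constant terms of order $\eta$. In Lemma 7 put $\zeta_i=A^iy_i$. As $A\to\infty$, the continuous coupling between the $y_i$ tends to zero. So the values $y_{i,k}=y_i(T_i+k)$ can be made to satisfy, with arbitrary accuracy,

$$y_{i+1,k}-y_{i+1,k-1}=\phi(y_{i,k})\quad(i<n),\qquad y_{1,k+1}-y_{1,k}=-\phi(y_{n,k}),$$

where $\phi(y)=-3+\frac12(y+4)_++Ky_+$.

At a *pinned* index $k$ write $y_{i,k}=v_{i,k}/K$ with $v_{i,k}>0$. At a *released* index take $y_{i,k}\in(-4,0)$. Pin the even indices and let the itinerary decide the odd ones.

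As $K\to\infty$, the equations at a released index become $y_{i+1,k}=-1+\frac12y_{i,k}$, cyclically in $i$. Their solution is $y_{i,k}=-2$. The other equations give each $v_{i,k}$ explicitly, with value $1$ or $3$. This limit system is nondegenerate, so the time-two map is a horseshoe. ∎

**Lemma 9.** *Obstructions (O4), (O5), (O6), and (O2) with $(\ell,n)=(2,4)$, carry chaotic networks. Those for (O5) and (O2) are additive.*

*Proof.* Consider the recurrence

$$X_{k+1}-2X_k+X_{k-1}=1-K(X_k)_+ .\tag{5}$$

At a pinned index write $X_k=v_k/K$ with $v_k>0$, and at a released index take $X_k<0$. Again pin all even indices. As $K\to\infty$, released indices have $X_k=-\frac12$. Pinned ones have $v_k=1-X_{k-1}-X_{k+1}\in\{1,\frac32,2\}$. This system is nondegenerate. So for large $K$, the second iterate of the planar map defined by (5) is a horseshoe, on which $|X_{k+1}-X_k|<1$.

We obtain (5) from Lemma 7 in each case. In the first three cases, the unperturbed system contains $\dot q=p$, $\dot p=-q$, with $\bar q=\cos t$. Let $r=(q^2+p^2)^{1/2}$, and let $X_k$ be the deviation of $s$ at its $k$-th maximum.

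**(O5).** Take $\dot s=\dot s'=q$ and restrict to $s=s'$. Put a wall at the maximum of $s$ and one at the minimum of $s'$. Choose their coefficients in $\dot p$ so that both increase $p$.

The maximum and minimum of $s$ on an unperturbed orbit are the first integrals $s+p\pm r$. To first order, a kick to $p$ at the maximum leaves the maximum unchanged and raises the minimum by twice the kick. A kick at the minimum leaves the minimum unchanged and raises the maximum by twice the kick.

Add $-\eta/2\pi$ to $\dot s$ and $\dot s'$. If $Y_k$ is the deviation at the minimum following the $k$-th maximum, then

$$Y_k-Y_{k-1}=\psi_1(X_k)-1,\qquad X_{k+1}-X_k=\psi_2(-Y_k)-1 .\tag{6}$$

Choose $\psi_1(v)=Kv_+$ and $\psi_2(v)=(1+v)_+$. In the region $Y_k<1$, which contains the horseshoe, this is (5).

**(O6).** Take $\dot s=q+p-\eta/2\pi$ and $\dot p=-q+qf(s)$. The nondecreasing function $f$ consists of a positive wall at the maximum of $s$ and a negative wall at its minimum.

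The extremes of $s$ are the first integrals $s-q+p\pm\sqrt2\,r$ of the unperturbed system. They are attained at $(q,p)=\pm(1,-1)/\sqrt2$. Because of the factor $q$, both walls increase $p$. The kicks act on the extremes as in (O5), and we obtain (6) again.

**(O4).** The cycles are $p\to q\to p$ and $p\to q'\to s\to p$. Take $\dot q'=p$ and restrict to $q'=q$. Let $e^a$ be the mean of $e^{\cos t}$, so that $0<a<1$. Set

$$\dot s=e^{q'}-e^a,\qquad\dot p=-q+(q-a/2)f(s).\tag{7}$$

For $f=0$, take the solution with $\bar s(0)=0$. It is odd, is positive on $(0,\pi)$, and peaks when $q=a$ and $p<0$. Let $f$ be a wall at this peak plus $\eta f_0$, where $f_0$ is a smooth increasing approximation of $\mathbf 1\{s>0\}$.

Let $R_k$ be the deviation of $r$ just after the $k$-th peak. The wall decreases $r$. The term $f_0$ adds to its deviation, in each period, a constant close to

$$\int_0^\pi(-\sin t)(\cos t-a/2)\,dt=a>0 .$$

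Thus $R_k-R_{k-1}=c_1-c_2\psi(X_k)$ with $c_1,c_2>0$. The variational equation for $s$ gives

$$X_{k+1}-X_k=R_k\int_0^{2\pi}e^{\cos t}\cos t\,dt+\text{const}.$$

The integral is positive. Rescaling $X$ and choosing $\psi$ proportional to $v_+$ yields (5).

**(O2) with $(\ell,n)=(2,4)$.** Take $\dot z_1=-z_2+f(z_4)$ and $\dot z_{i+1}=z_i$. Then $q=z_4$ solves $q''''+q''=f(q)$. For $f=0$ take $\bar q=\cos t$. Now let $f$ be $\eta-\eta^2q$ minus a wall at the maximum.

Put $y=q+q''$ and $v=-q''$. Then $q=y+v$ and $y''=f(q)$, and the quantity

$$\tfrac12(y'^2-v'^2-v^2)-\int_0^qf$$

is conserved. Work on the level $-\frac12$, using $(y,y')/\eta$ as coordinates on a section. On this level $v^2+v'^2=1-2\eta q+o(\eta)$. So at each peak, the deviation $X_k$ of $q$ differs from that of $y$ by a constant. Integrating $y''=f(q)$ gives

$$X_{k+1}-2X_k+X_{k-1}=4\pi^2-2\pi\psi(X_k),$$

which is (5) after rescaling and choosing $\psi$. ∎

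### 4.3 Two triangles

**Lemma 10.** *Obstruction (O3) carries a chaotic additive network.*

*Proof.* Write the triangles as $w\to y_i\to x_i\to w$, $i=1,2$. Let $g,\Gamma$ be smooth with positive derivatives, and let $r,\chi$ be arbitrary smooth functions. Set $\dot y_1=\dot y_2=w$, restrict to $y_1=y_2=y$, and put

$$\dot x_1=g(y),\qquad\dot x_2=(g+\eta r)(y),\qquad\dot w=\frac{\Gamma(x_2)-(\Gamma-\eta\chi)(x_1)}\eta .$$

For small $\eta$, all outputs are increasing on any given compact range. In the coordinates $x=x_1$ and $\xi=(x_2-x_1)/\eta$, the system converges as $\eta\to0$ to

$$\dot y=w,\qquad\dot x=g(y),\qquad\dot\xi=r(y),\qquad\dot w=\chi(x)+\Gamma'(x)\,\xi .$$

Next let $g$ tend to $\operatorname{sign}y$, and let $\Gamma'$ concentrate to a unit mass at $0$. In the limit, $w$ jumps by $\xi$ whenever $x$ crosses zero. Return maps converge as for step outputs, provided that $x$ and $y$ cross zero transversally and at different times. It suffices to find a horseshoe in this limit.

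Choose a smooth function $E$ on $[0,\infty)$ that vanishes near $0$, has simple zeros at $1$ and $2$, and satisfies $\int_0^\tau E(u)u^{-2}du>0$ for $\tau=1,2$. Put

$$c(u)=E'(u)/u,\qquad C(\tau)=\int_0^\tau c=\frac{E(\tau)}\tau+\int_0^\tau\frac{E(u)}{u^2}\,du .$$

Then $C(1),C(2)>0$. Scale $E$ so that $\int_0^3|c|<\frac14$, and take $\chi(x)=-\operatorname{sign}(x)\,c(|x|)$.

Take $r$ odd, with $r(y)=K\varrho(K(y-1))$ for $y>0$. Here $\varrho$ is smooth and vanishes near $-\infty$, and $\int_{-\infty}^v\varrho=v$ on a large interval fixed below. The system commutes with negation of all variables.

A *leg* is the motion between consecutive zeros of $x$. Up to negation, on leg $k$ we have $x<0$, and $y$ increases from $-Y_{k-1}$ to $Y_k$. Write $Y_k=1+v_k/K$. Put the time origin at $y=0$. The leg then occupies an interval $[-\tau_k,\tau_k]$, on which $\ddot y=c(\tau_k-|t|)$. Hence $y(\pm\tau_k)=\pm w(0)\tau_k+E(\tau_k)$, and so

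$$2E(\tau_k)=(v_k-v_{k-1})/K .\tag{8}$$

The initial and final speeds are

$$\alpha_k=\frac{Y_{k-1}+Y_k}{2\tau_k}-C(\tau_k),\qquad\beta_k=\frac{Y_{k-1}+Y_k}{2\tau_k}+C(\tau_k).$$

For $\tau_k$ near $1$ or $2$, the speed stays positive throughout the leg.

To produce the required jumps of $w$, the value of $\xi$ must be $\beta_{k-1}+\alpha_k$ at the start of the leg and $-\beta_k-\alpha_{k+1}$ at its end. For large $K$, the function $r$ acts only near the two ends, where the speed is constant. So $\xi$ changes by exactly $v_k/\beta_k-v_{k-1}/\alpha_k$. The remaining equation is therefore

$$v_{k-1}=\frac{\alpha_k}{\beta_k}v_k+\alpha_k\big(\beta_{k-1}+\alpha_k+\beta_k+\alpha_{k+1}\big).\tag{9}$$

At $K=\infty$, equation (8) has the simple roots $\tau_k\in\{1,2\}$, which can be chosen freely. Equation (9) is then a uniform backward contraction, since $0<\alpha_k<\beta_k$. Its bounded solutions are uniformly bounded, and this fixes the interval in the definition of $\varrho$. The limit system is nondegenerate.

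Take $\tau_k$ near $1$ for even $k$, and let the itinerary decide the odd $k$. As the section, take a small negative level of $x$, crossed downward. Errors at this section enter (8) and (9) smoothly, so Lemma 3 applies for large $K$. ∎

### 4.4 Completion of the proofs

*Proof of Theorem 2(b).* By Lemma 1, $\widehat G$ contains an obstruction. By Lemmas 5 and 8–10, it carries a chaotic network. Give all unused vertices zero velocity and the identity as output. Let $\Lambda_i$ be the sum of primitives of the outputs of the copies of $i$.

The network has the form (2), unless it multiplies the outputs of two copies of one player. Products occur in only three constructions.

- In (O6), the multiplied vertices are adjacent, so they belong to different players.

- In (O4), the vertices $q,s$ in (7) may be copies of one player. Their only successor in the network is $p$. We may assume $|f|<1$ everywhere. For this player take
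$$\Lambda=\tfrac12q^2-\tfrac12(q^2-aq)f(s)+Ms^2,$$
plus the squares of any unused coordinates. For large $M$, its Hessian is positive definite on the ball in Lemma 2. Since $\dot p=-\partial_q\Lambda$, the system has the form (2).

- In Case C of Lemma 5, vertex $n$ is multiplied with $2$ or $2'$. If $2'$ and $n$ are copies, then $1\to n$ is an edge of $\widehat G$. Use this edge as the ear instead and relabel, so that there is no primed vertex. If $2$ and $n$ are copies, then $1\to n$ and $n-1\to2$ are edges. The cycles $(1,n)$ and $(2,\dots,n-1)$ then form (O1), and we use the additive network of Lemma 8 instead.

In every case Lemma 2, applied to the compact chaotic set, gives the required game and regularizers. ∎

*Proof of Theorem 3.* Suppose the structure is tame with at most one oscillating component. On a recurrent solution the core is stationary or has some period $T$. Each remaining player, in topological order, integrates a $T$-periodic function. Recurrence forces its mean to vanish, so the whole solution is $T$-periodic. With no oscillating component, the same induction shows that the solution is stationary.

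Conversely, a structure that is not tame admits an ergodic measure of positive entropy. Its typical points are recurrent, but neither stationary nor periodic. In a tame structure, each oscillating component contains a cycle of length other than three. By Lemmas 6 and 2, it supports a nonconstant periodic solution. Two such components can be run independently with incommensurable periods, which gives a recurrent solution that is not periodic. ∎

## 5 Examples

### 5.1 Games of indegree one

Suppose each player has at most one predecessor, but any number of strategies. Then (T2) holds automatically. By Theorem 2, chaos is excluded exactly when each cycle either is binary, or has length at most three and only one non-binary player. The first alternative contains the class in [4].

By Theorem 3, a three-player cyclic game of size $2\times2\times m$ has no nonconstant periodic orbit in the interior. Binary cycles of every other length can have one.

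### 5.2 Undirected networks and unrestricted games

Suppose every edge is reciprocated. Then the tame structures are exactly the disjoint unions of isolated players and stars with binary hubs.

In particular, when at least two players all affect each other, chaos is excluded only for $2\times m$ games. The network for (O6) gives a chaotic $2\times2\times2$ game without self-interaction.

### 5.3 A game that is chaotic for every regularizer

Theorem 2(b) chooses the regularizers. For the smallest instance of (O1), one game works for all of them. Consider four binary players with

$$\dot z_1=2x_2-1,\qquad\dot z_2=1-2x_1,$$
$$\dot z_3=\tfrac12-2x_4+K(x_2+x_4-2x_2x_4),\qquad\dot z_4=2x_3-1 .$$

Rescale scores and time by the same large factor. Every choice map then approaches the unit step. Players 1 and 2 play Matching Pennies. Choose a periodic orbit of theirs for which, in the limit, $x_2$ switches at the integers.

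We seek solutions in which $x_4$ makes the same switches at the times $k+v_k/K$. Then $z_3$ must vanish at the midpoints between these times. The last term of $\dot z_3$ equals $K$ when $x_2\neq x_4$, and zero otherwise. Integrating between midpoints gives

$$|v_k|=\tfrac12+O(1/K).$$

The limit system is nondegenerate, with free signs $v_k=\pm\frac12$.

In the limit, the increments of $z_3$ between consecutive zeros are $\frac14,\frac12,-\frac34$, or the same numbers in reverse order. So $z_3$ has the required alternating sign. Fix the sign for even $k$ and take the section at times $2j+\frac14$. Lemma 3 applies. Hence, for a fixed large $K$, this game is chaotic under every choice of regularizers, including the replicator dynamics.

## 6 Conclusions

Whether an interaction structure protects FoReL learning from chaos is decided by a short combinatorial test. It depends only on the graph and on which players are binary. In a tame structure, the number of oscillating components further decides whether recurrence must be stationary or periodic.

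The classification concerns topological entropy, and we do not claim that the chaotic sets attract typical initial conditions. Two narrower questions remain open. One is whether more structures exclude chaos when the regularizer is fixed to be the entropy. The other is the classification for polymatrix payoffs, since three of our constructions multiply the strategies of two opponents.
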